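# Convergence of Stochastic PDMM without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of heterogeneous devices need optimisation algorithms that tolerate asynchronous updates and lost messages. The primal-dual method of multipliers (PDMM) tolerates both, but existing proofs for its standard, non-averaged form need strongly or uniformly convex local costs. We show that, for consensus problems, random updating makes local convexity unnecessary. We assume a mixing condition on the updates, which holds for independent transmission losses and for the usual asynchronous schemes. For $\sigma$-weakly convex costs with $L$-Lipschitz gradients and a sum that is bounded below, the disagreement and the gradient of the sum vanish almost surely whenever the penalty satisfies $\rho\ge C(\sigma L^2)^{1/3}$. Here $C$ depends only on the graph and the update law. Convergence is linear in mean square if the sum satisfies the Polyak–Łojasiewicz inequality. On bridgeless graphs with independent losses $\rho\ge C\sqrt{\sigma L}$ suffices, and this order is optimal for mean-square convergence. For convex differentiable costs whose sum has a minimiser, every $\rho>0$ gives almost sure convergence.

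**Index Terms:** distributed optimisation, nonconvex optimisation, PDMM, asynchronous algorithms, transmission loss

## 1. Introduction

Estimation and learning tasks are increasingly shared among devices that have no common clock and communicate over unreliable links. Each device contributes a cost built from its own data. These costs are often nonconvex, even when their sum is well behaved, so it matters whether a distributed algorithm needs convexity at every node.

PDMM [1] is Peaceman–Rachford splitting applied over a graph, and its $1/2$-averaged version is ADMM [2]. Jordan, Sherson and Heusdens [3] modelled asynchrony and losses by i.i.d. random updates. They proved almost sure convergence of the primal variables for differentiable, strongly convex costs. Heusdens and Zhang [4] relaxed this to uniformly monotone subdifferentials. With averaging, convexity suffices [5, 6, 7], and a local linear rate is known for strongly convex, twice differentiable costs [7]. For nonconvex problems, the deterministic theory of Themelis and Patrinos [8] covers the non-averaged splitting only if the smooth term is strongly convex. The randomised method of [9] uses averaging and a central server, while [10] treats asynchronous networks by gradient tracking. We know of no guarantee for standard stochastic PDMM with nonconvex costs.

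In this paper we give such a guarantee for the unmodified algorithm with consensus constraints. We add one condition on the update law, called mixing, and verify it in Section 3.4 for asynchronous and lossy operation. Theorem 3.1 then gives stationarity at rate $O(1/K)$ for smooth nonconvex costs, provided that the penalty exceeds a threshold which vanishes with the nonconvexity. It also gives a global linear rate if the sum alone is strongly convex or satisfies the Polyak–Łojasiewicz inequality. Theorem 3.2 removes strong convexity from the theorem of [3] for mixing laws, with no restriction on the penalty, and adds convergence of the auxiliary variables. Section 4 gives a lower bound on the penalty. It also shows that randomness is essential: synchronous PDMM can diverge for every admissible penalty although the sum is strongly convex.

Several ingredients come from earlier work. The weighted norm is that of [3, 5]. That random updates can stabilise a linear iteration was observed in [11]. Our Lyapunov function is related to the Moreau envelope argument of [12] and to the saddle envelope of [13]. The idea that concavity in one variable can compensate for nonconvexity in the other appears, for continuous-time gradient descent-ascent, in [14].

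## 2. Background

### 2.1. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes, neighbourhoods $\mathcal N_i$ and degrees $d_i$. Node $i$ has a differentiable cost $f_i:\mathbb R^q\to\mathbb R$. The problem is

$$\min_x\ f(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad A_{i|j}x_i+A_{j|i}x_j=0\quad\forall (i,j)\in\mathcal E, \tag{1}$$

where $A_{i|j}=-A_{j|i}=\pm I$. For $c\in\mathbb R^q$, let $\mathbf 1c$ be the node vector with all blocks equal to $c$. Then (1) amounts to minimising $F(c)=f(\mathbf 1c)$. We write $\bar x=\frac1n\sum_i x_i$. The following assumption is in force except in Theorem 3.2.

**Assumption 2.1.** *There are constants $0\le\sigma\le L$ such that every $\nabla f_i$ is $L$-Lipschitz and every $f_i+\frac\sigma2\|\cdot\|^2$ is convex. Moreover, $F_*=\inf F>-\infty$.*

Any cost with an $L$-Lipschitz gradient is allowed, since one may take $\sigma=L$.

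### 2.2. PDMM

Node $i$ stores an auxiliary variable $z_{i|j}$ for each neighbour $j$. With penalty $\rho>0$, it computes

$$x_i=\arg\min_{u}\Big(f_i(u)+\sum_{j\in\mathcal N_i}\big(z_{i|j}^TA_{i|j}u+\tfrac\rho2\|u\|^2\big)\Big),$$

and a successful transmission to $j$ overwrites $z_{j|i}$ by $z_{i|j}+2\rho A_{i|j}x_i$.

We use the rescaled variables $v_{i|j}=-A_{i|j}z_{i|j}/\rho$ and write $e$ for a generic index $i|j$. Define $(Bx)_{i|j}=x_i$, $(Pv)_{i|j}=v_{j|i}$ and $\Lambda=B^TB=\operatorname{diag}(d_iI)$. The primal update, the PDMM operator and its residual become

$$x(v)=\arg\min_x\Big(f(x)+\tfrac\rho2\|Bx-v\|^2\Big),\qquad Tv=P(2Bx(v)-v),\qquad r(v)=Tv-v. \tag{2}$$

For $\rho>\sigma$, the map $x(\cdot)$ is single valued and Lipschitz. With $x=x(v)$, $r=r(v)$ and $g=\nabla f(x)/\rho$, it follows from (2) that

$$\begin{aligned} g&=B^T(v-Bx), & \textstyle\sum_i g_i&=-\tfrac12\textstyle\sum_e r_e,\\ (I-P)r&=-2(I-P)Bx,\qquad & (I+P)r&=2(I+P)(Bx-v).\end{aligned} \tag{3}$$

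Call $\lambda$ a *flow* if $P\lambda=-\lambda$. By (3), the fixed points of $T$ are exactly the vectors $B\mathbf 1c+\lambda$, where $\lambda$ is a flow with $B^T\lambda=\nabla f(\mathbf 1c)/\rho$. At such a point, $x=\mathbf 1c$ and $\nabla F(c)=0$.

For zero costs, $T$ is the orthogonal matrix $W=P(2B\Lambda^{-1}B^T-I)$. Its fixed space is

$$\operatorname{fix}W=\{B\mathbf 1c:c\in\mathbb R^q\}\oplus\mathcal K,$$

where $\mathcal K$ is the space of *circulations*, that is, flows with $B^T\lambda=0$.

## 3. Stochastic PDMM

We first define the stochastic iteration and the mixing condition. We then prove convergence, and finally verify the condition for the schemes used in practice.

### 3.1. Definitions

Let $U=\operatorname{diag}(U_eI)$, where $U_e\in\{0,1\}$ indicates whether $v_e$ is overwritten. As in [3], stochastic PDMM is the iteration

$$v^{k+1}=v^k+U^{k+1}r^k,\qquad r^k=r(v^k),\qquad x^k=x(v^k), \tag{4}$$

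with deterministic $v^0$.

**Assumption 3.1.** *The matrices $U^k$ are i.i.d. copies of $U$, and $\mu_e=\mathbb E[U_e]>0$ for all $e$.*

We denote the covariance matrix of the scalars $(U_e)$ by $\Sigma$.

**Definition 3.1.** *The law of $U$ is **mixing** if, when all costs are zero, $\mathbb E\|r^k\|^2\to0$ for every $v^0$.*

This property does not depend on $q$ or $\rho$. Since zero costs satisfy Assumption 2.1, it is necessary for the conclusion of Theorem 3.1. We will show that it is also sufficient.

Let $D=\mathbb E[U]^{-1}$ and $\langle u,v\rangle_D=u^TDv$. We use the following fixed objects.

- $\Pi$ and $\Gamma$ are the $D$-orthogonal projectors with kernels $\mathcal K$ and $\operatorname{fix}W$, respectively.
- $\mathcal Z=\{p:\sum_ip_i=0\}$ is the space of zero-sum node vectors.
- $J$ is a linear map from $\mathcal Z$ to flows with $B^TJp=p$, obtained by routing along a spanning tree.

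All these operators act identically on the $q$ coordinates. In particular, $\|\Pi B\mathbf 1c\|_D^2=M\|c\|^2$ for a constant $M>0$. The symbol $C$ denotes positive constants that depend only on $\mathcal G$ and the law of $U$.

In all lemmas and proofs we replace $f_i$ by $f_i/\rho$, so that the penalty equals 1. We set

$$a=\sigma/\rho,\qquad \ell=L/\rho,\qquad b=1/(1+\ell).$$

### 3.2. Convergence proof

The first lemma compares $v$ with a reference point that need not be a fixed point.

**Lemma 3.1.** *Let $c\in\mathbb R^q$, let $\lambda$ be a flow, and put $\xi=v-B\mathbf 1c-\lambda$ and $h=g-B^T\lambda$. Then*

$$\Lambda(x-\mathbf 1c)=B^T\xi-h,\qquad r=(W-I)\xi-2PB\Lambda^{-1}h, \tag{5}$$

$$\mathbb E\|\xi+Ur\|_D^2-\|\xi\|_D^2=2\langle\xi,r\rangle+\|r\|^2=-4\langle h,x-\mathbf 1c\rangle. \tag{6}$$

*Proof.* The first identity in (5) restates $g=B^T(v-Bx)$. By (2), $\xi+r=P(2B(x-\mathbf 1c)-\xi)$, which gives the second. It also gives

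$$\|\xi+r\|^2-\|\xi\|^2=4\langle\Lambda(x-\mathbf 1c)-B^T\xi,\,x-\mathbf 1c\rangle=-4\langle h,x-\mathbf 1c\rangle.$$

Finally, $\mathbb E[DU]=\mathbb E[UDU]=I$. ∎

Let $p_0(c)$ be the orthogonal projection of $\nabla f(\mathbf 1c)$ onto $\mathcal Z$. The next lemma shows that the residual measures optimality.

**Lemma 3.2.** *We have $\|x-\mathbf 1\bar x\|\le C\|r\|$ and*

$$\|\nabla F(\bar x)\|+\|\Pi(v-B\mathbf 1\bar x-Jp_0(\bar x))\|_D\le Cb^{-1}\|r\|.$$

*Proof.* By (3) and connectivity, $\|x-\mathbf 1\bar x\|\le C\|r\|$ and $\|\sum_ig_i\|\le C\|r\|$. Hence $\|\nabla F(\bar x)\|$ and $\|g-p_0(\bar x)\|$ are at most $Cb^{-1}\|r\|$. For $\xi=v-B\mathbf 1\bar x-Jp_0(\bar x)$, equations (3) and (5) give $\|(I+P)\xi\|\le C\|r\|$ and $\|B^T\xi\|\le Cb^{-1}\|r\|$. The claim follows because the map $\xi\mapsto((I+P)\xi,B^T\xi)$ has kernel $\mathcal K$. ∎

For $w\in\operatorname{ran}\Gamma$, define $\mathcal A_Uw=\Gamma(w+U(W-I)w)$.

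**Lemma 3.3.** *If the law is mixing, there are $\tau\in(0,1)$ and a Hilbert norm on $\operatorname{ran}\Gamma$, both determined by $\mathcal G$ and the law, such that $\|w\|\le\|w\|_Q\le C\|w\|$ and $\mathbb E\|\mathcal A_Uw\|_Q^2\le\tau^2\|w\|_Q^2$.*

*Proof.* For zero costs, $w^k=\Gamma v^k$ satisfies $w^{k+1}=\mathcal A_{U^{k+1}}w^k$ and $r^k=(W-I)w^k$. Since $W-I$ is injective on $\operatorname{ran}\Gamma$, the quadratic forms $w^0\mapsto\mathbb E\|w^k\|^2$ tend to zero. One of them is therefore at most $\frac12\|w^0\|^2$, and by independence they decay geometrically. Set $\|w^0\|_Q^2=\sum_{k\ge0}\mathbb E\|w^k\|^2$. Then $\mathbb E\|\mathcal A_Uw\|_Q^2=\|w\|_Q^2-\|w\|^2$. ∎

Without convexity, the distance to a fixed point need not decrease in expectation. We therefore let the reference point move with $v$. Take $\alpha>0$ such that

$$a\le\varepsilon_0\alpha,\qquad \alpha\le\varepsilon_0b, \tag{7}$$

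where $\varepsilon_0\le1/2$ is a small constant, chosen in the appendices, that depends only on $\mathcal G$ and the law. For $c\in\mathbb R^q$ and $p\in\mathcal Z$, define

$$\begin{aligned}\varphi(c,p)&=\min_{y\in\mathcal Z}\Big(f(\mathbf 1c+y)-\langle p,y\rangle+\tfrac12\|y\|^2\Big),\\ \mathcal L_v(c,p)&=\varphi(c,p)+\tfrac\alpha2\|\Pi(v-B\mathbf 1c-Jp)\|_D^2,\\ \Phi(v)&=\min_c\max_{p\in\mathcal Z}\mathcal L_v(c,p).\end{aligned} \tag{8}$$

**Lemma 3.4.** *Under (7), $\mathcal L_v$ has a unique saddle point $(\hat c,\hat p)$. With $\xi=\Pi(v-B\mathbf 1\hat c-J\hat p)$, we have for all $c$ and $\Delta$*

$$F(\hat c)+\tfrac\alpha4\|\xi\|_D^2\le\Phi(v)\le F(c)+\alpha\|\Pi(v-B\mathbf 1c-Jp_0(c))\|_D^2, \tag{9}$$

$$\Phi(v+\Delta)\le\Phi(v)+\alpha\langle\xi,\Delta\rangle_D+\tfrac\alpha2\|\Pi\Delta\|_D^2+C\tfrac{\alpha^2}b\|\Delta\|^2, \tag{10}$$

$$\|\hat p(v+\Delta)-\hat p(v)\|^2\le C\tfrac\alpha b\|\Delta\|^2. \tag{11}$$

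*Proof.* See Appendix A. ∎

Let $\hat y$ attain the minimum in $\varphi(\hat c,\hat p)$ and put $\hat x=\mathbf 1\hat c+\hat y$. Since $\xi\in\operatorname{ran}\Pi$, there is a unique $t\in\mathbb R^q$ with

$$\xi=\Pi B\mathbf 1t+w,\qquad w=\Gamma\xi=\Gamma(v-J\hat p).$$

Define

$$h=g-\hat p,\qquad\delta=g-\nabla f(\hat x),\qquad R=\|w\|+\|\delta\|+\alpha\|t\|.$$

**Lemma 3.5.** *Under (7),*

$$r=(W-I)w-2PB\Lambda^{-1}h,\qquad\|h\|\le C(\|\delta\|+\alpha\|t\|+\alpha\|w\|),\qquad\|r\|\le CR. \tag{12}$$

*Moreover, with $\mathcal D(r)=\mathbb E\|(I-\Pi)Ur\|_D^2$,*

$$\mathbb E\,\Phi(v+Ur)\le\Phi(v)-\alpha\Big[b\|\delta\|^2+\alpha M\|t\|^2+\tfrac12\mathcal D(r)-C\alpha R^2-C\tfrac\alpha b\|r\|^2\Big]. \tag{13}$$

*Proof.* See Appendix B. ∎

The bracket in (13) has no term that controls $w$. This control is supplied by the randomness of the updates. Recall that a *bridge* is an edge that lies on no cycle.

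**Theorem 3.1.** *Let the law of $U$ be mixing. There is a constant $C_0$, depending only on $\mathcal G$ and this law, with the following property. Suppose that Assumption 2.1 holds and that $\rho>0$ satisfies one of the conditions*

1. *$\rho\ge C_0(\sigma L^2)^{1/3}$;*
2. *$\rho\ge C_0\sqrt{\sigma L}$, the graph has no bridge, and $\Sigma\succ0$.*

*Then, for every $v^0$,*

$$\sum_{k=0}^\infty\mathbb E\Big[\|r^k\|^2+\|x^k-\mathbf 1\bar x^k\|^2+\frac{\|\nabla F(\bar x^k)\|^2}{(\rho+L)^2}\Big]\le C_0\Big(1+\frac L\rho\Big)^3\Big(\frac{F(\bar x^0)-F_*}\rho+\|r^0\|^2\Big). \tag{14}$$

*In particular, the bracket tends to zero almost surely, and its smallest expectation over the first $K$ iterations is $O(1/K)$.*

*Suppose in addition that $\|\nabla F\|^2\ge2\eta(F-F_*)$ for some $\eta>0$, as holds when $F$ is strongly convex. Then $v^k$ converges almost surely, and linearly in mean square, to a random fixed point of $T$. All $x_i^k$ converge in the same senses to a common global minimiser of $F$.*

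*Proof.* We construct a function $\Psi$ such that

$$\mathbb E\,\Psi(v+Ur)\le\Psi(v)-\alpha b\|r\|^2/C,\qquad0\le\Psi-F_*\le C(\Phi-F_*). \tag{15}$$

Below, $\varepsilon\le\varepsilon_0$ is a small constant determined by $\mathcal G$ and the law. The constant $C_0$ is chosen after $\varepsilon$.

*Case 1.* Take $\alpha=\varepsilon b^2$. Since $\sigma\le L$, condition 1 gives

$$\frac a{b^2}=\frac{\sigma(\rho+L)^2}{\rho^3}\le\frac2{C_0}+\frac2{C_0^3},$$

so (7) holds for large $C_0$. Let $w^+$ be the value of $w$ at $v+Ur$. By (12),

$$w^+=\mathcal A_Uw-2\Gamma UPB\Lambda^{-1}h-\Gamma J\big(\hat p(v+Ur)-\hat p(v)\big).$$

Lemma 3.3 and (11) give

$$\big(\mathbb E\|w^+\|_Q^2\big)^{1/2}\le\tau\|w\|_Q+C\|h\|+C\sqrt{\alpha/b}\,\|r\|.$$

Using $(\tau s+s')^2\le\tau s^2+s'^2/(1-\tau)$ and (12), we obtain

$$\mathbb E\|w^+\|_Q^2\le\|w\|_Q^2-(1-\tau)\|w\|^2+C_1\big(\|\delta\|^2+\alpha^2\|t\|^2\big)+C\tfrac\alpha bR^2, \tag{16}$$

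with $C_1$ independent of $\varepsilon$. Set

$$\Psi=\Phi+\gamma\alpha b\|w\|_Q^2,\qquad\gamma=\frac{\min(1,M)}{2C_1}.$$

Combining (13) and (16) yields

$$\mathbb E\,\Psi(v+Ur)\le\Psi(v)-\alpha\Big[\tfrac b2\|\delta\|^2+\tfrac{\alpha M}2\|t\|^2+\gamma(1-\tau)b\|w\|^2-C\tfrac\alpha bR^2\Big].$$

The three positive terms add up to at least $bR^2/C$, and the last term equals $C\varepsilon bR^2$. For small $\varepsilon$, the first part of (15) follows from $\|r\|\le CR$. The second part follows from (9), because $\alpha\|w\|_Q^2\le C\alpha\|\xi\|_D^2\le C(\Phi-F_*)$.

*Case 2.* Take $\alpha=\varepsilon b$ and $\Psi=\Phi$. Now $a/b=\sigma(\rho+L)/\rho^2\le1/C_0+1/C_0^2$, so (7) again holds for large $C_0$.

Every index $e$ lies on a cycle. Let $u$ be the scalar circulation with entries $\pm1$ on that cycle and $0$ elsewhere. Projecting $Ur$ onto the subspace $u\otimes\mathbb R^q$ of $\mathcal K$, and bounding a second moment from below by the variance, gives

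$$\mathcal D(r)\ge\frac{\mathbb E\big\|\sum_{e'}u_{e'}U_{e'}r_{e'}/\mu_{e'}\big\|^2}{\|u\|_D^2}\ge\frac{\lambda_{\min}(\Sigma)}{\|u\|_D^2}\|r_e\|^2.$$

Averaging over $e$ shows that $\mathcal D(r)\ge\kappa\|r\|^2$ for some $\kappa>0$ that depends only on $\mathcal G$ and the law.

Since $W-I$ is injective on $\operatorname{ran}\Gamma$, (12) gives $\|w\|\le C(\|r\|+\|\delta\|+\alpha\|t\|+\alpha\|w\|)$. For small $\varepsilon$ this implies $R\le C(\|r\|+\|\delta\|+\alpha\|t\|)$. As $\alpha/b=\varepsilon$, the bracket in (13) is then, for small $\varepsilon$, at least

$$b\|\delta\|^2+\alpha M\|t\|^2+\tfrac\kappa4\|r\|^2-C\varepsilon bR^2\ \ge\ bR^2/C.$$

Together with (9) and $\|r\|\le CR$, this proves (15).

*Consequences of (15).* By (9) with $c=\bar x$ and Lemma 3.2,

$$\Psi(v)-F_*\le C\big(F(\bar x)-F_*+\alpha b^{-2}\|r\|^2\big). \tag{17}$$

Sum (15) along the iteration and use $\alpha\ge\varepsilon b^2$. This gives

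$$\sum_k\mathbb E\|r^k\|^2\le Cb^{-3}\big(F(\bar x^0)-F_*+\|r^0\|^2\big).$$

Applying Lemma 3.2 and undoing the scaling yields (14). A nonnegative series with finite expectation is almost surely finite, so its terms tend to zero almost surely.

Under the Polyak–Łojasiewicz inequality, (17) and Lemma 3.2 bound $\Psi-F_*$ by a constant multiple of $\|r\|^2$, where the constant now also depends on $\eta$, $L$ and $\rho$. By (15), $\mathbb E[\Psi(v^k)-F_*]$ decays geometrically. So does $\mathbb E\|r^k\|^2$, because (15) also implies $\alpha b\|r\|^2\le C(\Psi-F_*)$.

Since $\|v^{k+1}-v^k\|\le\|r^k\|$, the sequence $v^k$ converges almost surely and linearly in mean square. By continuity of $r$, its limit is a fixed point. As $x(\cdot)$ is Lipschitz, $x^k$ converges in the same senses to some $\mathbf 1c$ with $\nabla F(c)=0$, and hence $F(c)=F_*$. ∎

For $\sigma=0$, Theorem 3.1 allows every $\rho>0$. In that case almost sure convergence does not even need Lipschitz gradients.

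**Theorem 3.2.** *Let the law of $U$ be mixing, let every $f_i$ be convex and differentiable, and let $F$ have a minimiser. For every $\rho>0$ and $v^0$, the sequence $v^k$ converges almost surely to a random fixed point of $T$, and all $x_i^k$ converge to a common minimiser of $F$.*

*Proof.* A minimiser $c^*$ gives the fixed point $B\mathbf 1c^*+J\nabla f(\mathbf 1c^*)$. Let $v^*$ be any fixed point, with primal point $x^*$. Put $g^*=\nabla f(x^*)$ and $h^k=\nabla f(x^k)-g^*$. By (6) and convexity, $\|v^k-v^*\|_D^2$ is a nonnegative supermartingale, and $\sum_k\langle h^k,x^k-x^*\rangle<\infty$ almost surely.

Thus $x^k$ is almost surely bounded. Each cluster point $x'$ satisfies $\langle\nabla f(x')-g^*,x'-x^*\rangle=0$, since gradients of differentiable convex functions are continuous. By convexity, $x'$ minimises $f-\langle g^*,\cdot\rangle$, so $\nabla f(x')=g^*$. Hence $h^k\to0$ almost surely. By (5) and the Lipschitz continuity of $x(\cdot)$, the sequence $h^k$ is bounded in mean square, and therefore $\mathbb E\|h^k\|\to0$.

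For $w^k=\Gamma(v^k-v^*)$, equation (5) and Lemma 3.3 give

$$\mathbb E\|w^{k+1}\|_Q\le\tau\,\mathbb E\|w^k\|_Q+C\,\mathbb E\|h^k\|.$$

It follows that $\mathbb E\|w^k\|\to0$ and, by (5), that $\mathbb E\|r^k\|\to0$. By Fatou's lemma, $v^k$ almost surely has a cluster point in $\operatorname{fix}T$.

We finish as in [6]. Almost surely, $\|v^k-v^*\|_D$ converges for all $v^*$ in a countable dense subset of $\operatorname{fix}T$, and hence for all $v^*\in\operatorname{fix}T$. Taking $v^*$ to be the cluster point shows that $v^k$ converges to it. ∎

### 3.3. Averaged PDMM

Stochastic $\theta$-averaged PDMM replaces $U$ by $\theta U$ in (4), with $\theta\in(0,1)$. Averaging provides the damping that came from the cycles in Case 2.

**Corollary 3.1.** *Under Assumptions 2.1 and 3.1 alone, the conclusions of Theorem 3.1 hold for stochastic $\theta$-averaged PDMM whenever $\rho>0$ and $\rho\ge C_0\sqrt{\sigma L}$. Here $C_0$ also depends on $\theta$.*

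*Proof.* For $\Delta=\theta Ur$, equation (6) gives

$$\mathbb E\big[\langle\xi,\Delta\rangle_D+\tfrac12\|\Delta\|_D^2\big]=-2\theta\langle h,x-\mathbf 1\hat c\rangle-\tfrac12\theta(1-\theta)\|r\|^2.$$

By (10) and inequality (20) in Appendix B, (13) holds with the bracket multiplied by $\theta$ and with $\mathcal D(r)$ replaced by $(1-\theta)\|r\|^2$. The argument of Case 2 then applies with $\kappa=1-\theta$. ∎

### 3.4. Asynchronous Schemes with Transmission Losses

In each iteration a random set $\mathcal S$ of nodes is active, and every node has a positive probability of being active. We have $U_{j|i}=1$ exactly when $i\in\mathcal S$ and its message to $j$ arrives. By *independent losses* we mean that the directed links fail independently of each other and of $\mathcal S$, each with a probability in $(0,1)$.

**Proposition 3.1.** *On every connected graph, the law of $U$ is mixing in each of the following cases.*

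1. *$\Sigma\succ0$. This holds under independent losses, for any law of $\mathcal S$.*
2. *There are no losses, and $\mathbb P\{\mathcal S=\{i\}\}>0$ for every node $i$.*

*Proof.* Let all costs be zero. By (6), $\mathbb E\|v^k\|_D^2$ is constant, and by (3), $\sum_er_e^k=0$. Hence $\sum_ev_e^k/\mu_e$ is a martingale that is bounded in mean square. Its increments therefore satisfy

$$\mathbb E\Big\|\sum_eU_e^{k+1}r_e^k/\mu_e\Big\|^2\to0. \tag{18}$$

In case 1, the left side is at least $\lambda_{\min}(\Sigma)\,\mathbb E\|r^k\|^2$, which proves mixing. Under independent losses, $\Sigma$ dominates the expectation of the conditional covariance given $\mathcal S$. That expectation is diagonal with positive entries.

In case 2, $\mu_{l|j}=\mathbb P\{j\in\mathcal S\}$ does not depend on $l$. Define

$$\psi_j(v)=\sum_{l\in\mathcal N_j}r_{l|j}(v)=\sum_{l\in\mathcal N_j}(v_{j|l}-v_{l|j}).$$

Restricting (18) to the event $\mathcal S=\{j\}$ gives $\mathbb E\|\psi_j(v^k)\|^2\to0$. Activating only a neighbour $i$ of $j$ changes $\psi_j$ by exactly $r_{j|i}$. Consequently

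$$\mathbb P\{\mathcal S=\{i\}\}\;\mathbb E\|r_{j|i}^k\|^2\le\mathbb E\|\psi_j(v^{k+1})-\psi_j(v^k)\|^2\to0.\qquad∎$$

In particular, activating one uniformly chosen node per iteration is mixing, both without losses and with independent losses.

## 4. Examples and Lower Bounds

We first show that Assumption 3.1 alone cannot support Theorem 3.1. On the path $1$–$2$–$3$, take scalar costs

$$f_1(x)=f_3(x)=-\tfrac\sigma2x^2,\qquad f_2(x)=\tfrac{3\sigma}2x^2,\qquad\sigma>0.$$

Then $F(x)=\frac\sigma2x^2$ is strongly convex, and the updates are well defined exactly when $\rho>\sigma$. On the subspace where $v_{2|1}=-v_{2|3}$ and $v_{1|2}=-v_{3|2}$, we have $x_2=0$, and two synchronous steps multiply $v$ by $-(\rho+\sigma)/(\rho-\sigma)$. Synchronous PDMM therefore diverges for every admissible $\rho$. So does stochastic PDMM with $U\in\{0,I\}$, a law permitted in [3]. Under either scheme of Proposition 3.1, the same problem is solved at a linear rate once $\rho\ge C\sigma$.

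Next we show that the penalty must be at least of order $\sqrt{\sigma L}$.

**Theorem 4.1.** *For every connected graph and every law satisfying Assumption 3.1, there is a constant $c_0>0$ with the following property. If $0<\sigma\le L$ and $0<\rho\le c_0\sqrt{\sigma L}$, there are quadratic costs on $\mathbb R^2$ that satisfy Assumption 2.1 with $F$ strongly convex, and a point $v^0$, such that (4) is well defined and $\sup_k\mathbb E\|x^k\|^2=\infty$.*

*Proof.* Let $s_1=1$, $s_2=-1$ and $s_i=0$ for all other nodes. For $\beta\ge n$ and $0<\epsilon<1$, take $f_i(x)=\frac12x^TH_ix$ with

$$H_i=\begin{pmatrix}\beta\epsilon s_i^2-\epsilon&\beta s_i\\ \beta s_i&\beta/\epsilon\end{pmatrix}.$$

This is the positive semidefinite matrix $(\beta/\epsilon)(\epsilon s_i,1)^T(\epsilon s_i,1)$ minus $\operatorname{diag}(\epsilon,0)$. Hence $-\epsilon I\preceq H_i\preceq(2\beta/\epsilon)I$, and

$$\sum_iH_i=\operatorname{diag}\big((2\beta-n)\epsilon,\ n\beta/\epsilon\big)\succ0.$$

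The inverse of $H_i+d_iI$ extends analytically to $\epsilon=0$, with

$$(H_i+d_iI)^{-1}=\begin{pmatrix}1/d_i&0\\0&0\end{pmatrix}+\epsilon\begin{pmatrix}1/d_i^2&-s_i/d_i\\-s_i/d_i&1/\beta\end{pmatrix}+O(\epsilon^2).$$

Thus $T=T_0+\epsilon T_1+O(\epsilon^2)$, where the orthogonal matrix $T_0$ acts as $W$ on the first coordinates and as $-P$ on the second. The mean of (4) evolves as

$$\mathbb Ev^k=(I+N_\epsilon)^kv^0,\qquad N_\epsilon=D^{-1}(T-I).$$

The kernel of $N_0$ is $\operatorname{fix}T_0$, and its range is the $D$-orthogonal complement of this kernel. The eigenvalue $0$ is therefore semisimple, and its spectral projector $\Pi_0$ is $D$-orthogonal. By first-order perturbation theory [16, Ch. II, §2], the eigenvalues of $N_\epsilon$ that tend to $0$ have sum

$$\epsilon\operatorname{tr}(D^{-1}T_1\Pi_0)+O(\epsilon^2)=\epsilon\sum_u\langle u,T_1u\rangle+O(\epsilon^2),$$

where $u$ runs through a $D$-orthonormal basis of $\operatorname{fix}T_0$. We choose each basis vector within a single coordinate.

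- In the first coordinate, circulations contribute $0$. The remaining vector $u=\Pi B\mathbf 1/\sqrt M$ has $B^Tu=B^TPu=(d_i)_i/\sqrt M$ and contributes $2n/M$.
- In the second coordinate, the basis vectors are flows, and each contributes $-2\|B^Tu\|^2/\beta$.

Fix $\beta$ so large that the total is positive. There is then $\epsilon_1\in(0,1)$ such that, for $0<\epsilon\le\epsilon_1$, the matrix $N_\epsilon$ has an eigenvalue $\nu$ with $\operatorname{Re}\nu>0$.

A corresponding complex eigenvector $u$ satisfies $x(u)\ne0$, where the linear map $x(\cdot)$ is extended to complex vectors. Otherwise $Tu=-Pu$, which would give $\nu\|u\|_D^2=-u^*(I+P)u\le0$. Since $|1+\nu|>1$, starting from the real or the imaginary part of $u$ makes $\mathbb Ex^k$ unbounded.

It remains to match the parameters. The hypothesis gives $a\ell\ge c_0^{-2}$, and hence $\ell\ge1/c_0$ because $a\le\ell$. Choose $\epsilon=2\beta/\ell$ and $c_0=\epsilon_1/(2\beta)$. Then $\epsilon\le\epsilon_1$ and $\epsilon\le2\beta c_0^2a\le a$, so $-aI\preceq H_i\preceq\ell I$. ∎

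## 5. Conclusions

Under a mixing update law, standard stochastic PDMM does not need convex local costs. For smooth consensus problems that are bounded below, a sufficiently large penalty drives the disagreement and the gradient to zero almost surely. A Polyak–Łojasiewicz inequality for the sum gives linear convergence to a global minimiser. On bridgeless graphs with independent losses, the penalty needed for mean-square convergence is exactly of order $\sqrt{\sigma L}$.

For other graphs and mixing laws, we have only placed this threshold between the orders $\sqrt{\sigma L}$ and $(\sigma L^2)^{1/3}$, which coincide when $\sigma$ is comparable to $L$. We have not estimated how the constants grow with the network. For general nonconvex costs, we prove stationarity but not convergence of the iterates to a single point.

## Appendix A: Proof of Lemma 3.4

We use the following facts [15, Thm. 18.15]. If a convex function has an $L'$-Lipschitz gradient, then this gradient is $1/L'$-cocoercive and the conjugate function is $1/L'$-strongly convex. Choose $\varepsilon_0$ so small that (7) implies $an\le\alpha M/2$ and $\alpha\|\Pi Jp\|_D^2\le\frac b2\|p\|^2$ for all $p\in\mathcal Z$.

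Since $\mathbf 1c\perp\mathcal Z$ and $a\le1/2$, the function $f(\mathbf 1c+y)+\frac12\|y\|^2+\frac{an}2\|c\|^2$ is jointly convex in $(c,y)$ and strongly convex in $y$. Hence $\varphi(\cdot,p)+\frac{an}2\|\cdot\|^2$ is convex.

For fixed $c$, the function $-\varphi(c,\cdot)$ is the conjugate on $\mathcal Z$ of $y\mapsto f(\mathbf 1c+y)+\frac12\|y\|^2$. The latter is strongly convex, and its gradient is $1/b$-Lipschitz and equals $p_0(c)$ at $y=0$. Therefore $\varphi(c,\cdot)$ is differentiable and $b$-strongly concave, with maximum $F(c)$ at $p_0(c)$.

It follows that $\mathcal L_v$ is $\frac{\alpha M}2$-strongly convex in $c$ and $\frac b2$-strongly concave in $p$. It thus has a unique saddle point.

*Proof of (9).* With $p_0=p_0(\hat c)$, strong concavity gives

$$\Phi(v)\ge\mathcal L_v(\hat c,p_0)+\tfrac b4\|\hat p-p_0\|^2=F(\hat c)+\tfrac\alpha2\|\xi+\Pi J(\hat p-p_0)\|_D^2+\tfrac b4\|\hat p-p_0\|^2.$$

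The lower bound follows from $\|u+u'\|_D^2\ge\frac12\|u\|_D^2-\|u'\|_D^2$. For the upper bound, use $\varphi(c,p)\le F(c)-\frac b2\|p-p_0(c)\|^2$ together with

$$\tfrac\alpha2\|\Pi(v-B\mathbf 1c-Jp)\|_D^2\le\alpha\|\Pi(v-B\mathbf 1c-Jp_0(c))\|_D^2+\tfrac b2\|p-p_0(c)\|^2.$$

*Proof of (10).* For $u\in\mathcal Z$,

$$\mathcal L_{v+\Delta}(\hat c,\hat p+u)\le\Phi(v)-\tfrac b4\|u\|^2+\alpha\langle\xi-\Pi Ju,\Delta\rangle_D+\tfrac\alpha2\|\Pi\Delta\|_D^2.$$

Maximising over $u$ gives an upper bound for $\Phi(v+\Delta)$, which is (10).

*Proof of (11).* Let $(c,p)$ and $(c',p')$ be the saddle points for $v$ and $v+\Delta$, and put $\Theta=\frac{\alpha M}4\|c'-c\|^2+\frac b4\|p'-p\|^2$. Strong convexity and concavity give

$$\mathcal L_v(c',p)-\mathcal L_v(c,p')\ge\Theta,\qquad\mathcal L_{v+\Delta}(c,p')-\mathcal L_{v+\Delta}(c',p)\ge\Theta.$$

Adding these inequalities and using $\alpha\le b$, we find

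$$2\Theta\le\alpha\big\langle\Pi\big(B\mathbf 1(c'-c)-J(p'-p)\big),\Delta\big\rangle_D\le C\sqrt{\alpha\Theta}\,\|\Delta\|.$$

Hence $\Theta\le C\alpha\|\Delta\|^2$, which implies (11). ∎

## Appendix B: Proof of Lemma 3.5

The pair $(\hat c,\hat y)$ is a joint minimiser in (8) for $p=\hat p$. Stationarity in $c$ gives $\sum_i\nabla f_i(\hat x_i)=\alpha Mt$. Stationarity in $y$ says that the projection of $\nabla f(\hat x)$ onto $\mathcal Z$ equals $\hat p-\hat y$. Since $\nabla_p\varphi(\hat c,\hat p)=-\hat y$, stationarity in $p$ gives $\langle\hat y,u\rangle=-\alpha\langle\xi,Ju\rangle_D$ for all $u\in\mathcal Z$. Therefore

$$h=\delta+\tfrac{\alpha M}n\mathbf 1t-\hat y,\qquad\|\hat y\|\le C\alpha(\|t\|+\|w\|). \tag{19}$$

We have $\xi=v-B\mathbf 1\hat c-\lambda$, where $\lambda$ is the sum of $J\hat p$ and a circulation. So Lemma 3.1 applies with $B^T\lambda=\hat p$. Moreover, $\xi-B\mathbf 1t-w\in\mathcal K$, which gives $(W-I)\xi=(W-I)w$ and $B^T\xi=\Lambda\mathbf 1t+B^Tw$. Now (5) and (19) imply (12), as well as

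$$\|x-\mathbf 1\hat c-\mathbf 1t\|\le CR,\qquad\|x-\hat x\|\le C(\|t\|+R).$$

By (19), and because $\hat y\perp\mathbf 1t$,

$$\begin{aligned}\langle h,x-\mathbf 1\hat c\rangle&=\langle\delta,x-\hat x\rangle+\langle\delta,\hat y\rangle+\alpha M\|t\|^2+\big\langle\tfrac{\alpha M}n\mathbf 1t-\hat y,\ x-\mathbf 1\hat c-\mathbf 1t\big\rangle\\&\ge\langle\delta,x-\hat x\rangle+\alpha M\|t\|^2-C\alpha(\|t\|+R)R.\end{aligned}$$

The function $f+\frac a2\|\cdot\|^2$ is convex and has a $1/b$-Lipschitz gradient. Cocoercivity gives

$$\langle\delta,x-\hat x\rangle\ge b\|\delta+a(x-\hat x)\|^2-a\|x-\hat x\|^2\ge\tfrac b2\|\delta\|^2-2a\|x-\hat x\|^2.$$

Since $a\le\varepsilon_0\alpha$, we can choose $\varepsilon_0$ so small that $2a\|x-\hat x\|^2\le\frac{\alpha M}4\|t\|^2+C\alpha R^2$. Young's inequality bounds $C\alpha\|t\|R$ by an expression of the same form. Hence

$$\langle h,x-\mathbf 1\hat c\rangle\ge\tfrac b2\|\delta\|^2+\tfrac{\alpha M}2\|t\|^2-C\alpha R^2. \tag{20}$$

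Finally, apply (10) with $\Delta=Ur$, and use $\|\Pi\Delta\|_D^2=\|\Delta\|_D^2-\|(I-\Pi)\Delta\|_D^2$ and (6). This gives

$$\mathbb E\,\Phi(v+Ur)\le\Phi(v)-2\alpha\langle h,x-\mathbf 1\hat c\rangle-\tfrac\alpha2\mathcal D(r)+C\tfrac{\alpha^2}b\|r\|^2.$$

Substituting (20) proves (13). ∎
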